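# Every Learning Scheme Can Be Made Truthful: A Black-Box Mechanism for Online Crowdsourcing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A requester assigns $T$ jobs, arriving online, to $n$ workers whose costs are private and whose performance must be learned. Every job has to meet constraints, such as a deadline or a bound on the probability of failure, that depend on the unknown performance. Truthful mechanisms for such problems have been designed one model at a time. We give a single construction for all stationary stochastic models in which the requester can leave the crowd idle or employ one worker alone. It takes any learning scheme that, when told the costs, keeps every job feasible and has regret $R$. It returns a mechanism that keeps every job feasible, is exactly truthful in expectation, is ex-post individually rational, and has regret $\mathrm{poly}(n,\log T)\,(R+\sqrt T)$. The workers' expected profits match their VCG values within the same bound. The scheme is used as a black box and need not be monotone.

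## 1 Introduction

Suppose that a long recording must be transcribed every day. The requester cuts it into pieces and gives them to crowd workers. A long piece is more likely to come back late or with errors, and how long is too long can be learned only by assigning work. The workers also name their own prices. A bid therefore affects both today's allocation and what the requester will know tomorrow.

Bhat, Padmanabhan, Jain and Narahari [1] approach this problem in two steps. They first design a learning scheme for known costs, assuming log-normal completion times and exponential times to failure. They then add payments for strategic workers. They leave open the size of the payments and the treatment of other performance models.

Each new model raises the same obstacle. Truthfulness requires that a higher bid never increase a worker's expected total work, and learning algorithms need not have this property. It has had to be engineered separately in each setting. We show that the second step can be carried out once for all of them. The contributions are as follows.

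1. ***Non-strategic, with learning:*** We use an arbitrary learning scheme to estimate the best reward attainable with prescribed workloads. The procedure does not see the bids, yet its regret is small for all bids under which those workloads are nearly optimal (Section 4).

2. ***Strategic, with learning:*** We build from it a mechanism, GIBBS-QUOTE, that is truthful and individually rational and that inherits the scheme's feasibility guarantee (Theorem 1).

3. ***Regret analysis:*** A scheme with regret $R$ yields a mechanism with regret $\mathrm{poly}(n,\log T)(R+\sqrt T)$ (Theorem 2). Thus truthfulness in expectation does not increase any regret exponent that is at least $1/2$. Each worker's expected profit is within the same bound of its VCG value (Theorem 3).

4. ***Application:*** We obtain a truthful mechanism with regret $\tilde O(\sqrt T)$ for workers who tire, with a failure guarantee on the whole job (Section 7).

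The polynomial in $n$ has high degree, so the result describes what is attainable rather than a practical design.

## 2 Previous Work

For non-strategic workers, learning under unknown constraints is understood in many models. These include multi-armed and linear bandits [2, 3], linear Markov decision processes [4] and general classes of constraints [5]. These works do not address private costs.

For strategic agents, Babaioff, Sharma and Slivkins [6] and Devanur and Kakade [7] prove $T^{2/3}$ lower bounds for deterministic pay-per-click mechanisms that are truthful for every realization of the clicks. We use truthfulness in expectation, which is also considered in [6]. Babaioff, Kleinberg and Slivkins [8] supply payments for any *monotone* allocation rule, and give monotone rules for the basic stochastic bandit. Both [6] and [8] ask about richer bandit settings. Rules have since been designed for assured accuracy [9], capacitated procurement [10], contextual advertising [11] and adversarial bandits [12]. The mechanisms of [13] and the frozen-payment mechanism of [14] are approximately truthful.

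Black-box reductions have been studied for offline problems. The closest is that of Dughmi and Roughgarden [15], which makes fully polynomial approximation schemes for packing problems truthful in expectation. Bayesian reductions appear in [16, 17], and limits on dominant-strategy reductions in [18, 19]. An offline reduction can call its algorithm on any input without affecting the agents. Here every call consumes real jobs, loses welfare and changes the workers' loads, and its accuracy is limited by $T$.

We use several known tools:

- the truthfulness of Gibbs distributions [20, 17];
- a small strictly monotone term to absorb errors [16];
- payments by resampling bids [8];
- the shallow-cut ellipsoid method [21] and barycentric spanners [22];
- sampling of nearly log-concave densities [23], pseudo-marginal Markov chains [24] and stretch moves [25].

To our knowledge, no earlier result converts arbitrary learning schemes into exactly truthful mechanisms while preserving their regret rate.

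## 3 The Model

There are $n$ workers and $T\ge2$ jobs. The environment is an unknown member of an arbitrary class. All probability kernels are assumed measurable.

1. **Job Parameters**

   (a) *Decisions and outcomes.* For each job the requester chooses a decision $\pi$ from an arbitrary set. She observes a reward in $[0,1]$, a vector of worker *loads* in $[0,1]^n$, and possibly other feedback. Given the past, the law of the outcome depends only on $\pi$ and the environment. The mean reward and mean loads are $r(\pi)$ and $x(\pi)$. Both extend linearly to lotteries over decisions.

   (b) *Feasibility.* The environment determines a set of feasible decisions, which the requester does not know. For example, these may be the splits of the job that meet a deadline and a threshold on the probability of failure.

2. **Worker Parameters**

   (a) *Cost.* Worker $i$ has a private cost $c_i\in[0,1]$ per unit of load. He bids once, before the first job. His utility is his payment minus $c_i\Lambda_i$, where $\Lambda_i$ is his total load.

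   (b) *Basic decisions.* There are known decisions $o_0,\dots,o_n$ that are always feasible. Under $o_0$ all loads are zero. Under $o_i$ the load vector is $\ell e_i$ with probability at least $\rho$, and is zero otherwise. The constants $\ell,\rho\in(0,1]$ are known.

3. **Goal.** For a cost vector $z$ and a lottery $p$, put
$$V(z)=\sup_{\pi\text{ feasible}}\big[r(\pi)-z\cdot x(\pi)\big],\qquad \mathrm{reg}_z(p)=V(z)-r(p)+z\cdot x(p).$$
The requester wants every decision $\pi_t$ to be feasible and the welfare regret $\mathbb E\sum_t\mathrm{reg}_c(\pi_t)$ to be small.

Let $Z=[-1,2]^n$.

**Definition 1 ($R$-learner).** An $R$-learner is an algorithm that is given a vector $z\in Z$ and then handles $T$ jobs. For every $z$ and every environment in the class, with probability at least $1-T^{-4}$, all its decisions are feasible and $\sum_t\mathrm{reg}_z(\pi_t)\le R$.

We assume that an $R$-learner is given, and assume nothing else about the class.

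**Remark 1 (Instances).** In crowdsourcing, a decision is a split $x$ of the job with $\sum_ix_i\le1$. The remainder is done in-house at unit cost, so the reward is the saving $\sum_ix_i$. The decision $o_i$ gives worker $i$ a task small enough to be known feasible. In [1], the prior bounds on the parameters supply such a size.

The model also covers single-slot pay-per-click auctions with any structure on the click rates, provided the rates are at least $\rho$ and the slot may be left empty. Loads are clicks, the reward is the number of clicks, and $c_i$ is one minus the value per click.

## 4 The Case of Non-Strategic Workers

### 4.1 Difficulty in Controlling the Loads

A regret bound says little about loads. When decisions are nearly tied, a small change of $z$ can move a worker's total load by order $T$ in either direction. We will therefore choose the loads first and ask the learner what they are worth. For $x\in\mathbb R^n$ define
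$$W_x(u)=V(u)+u\cdot x,\qquad \Phi(x)=\min_{u\in Z}W_x(u).$$
The function $\Phi$ is the dual form of the best reward attainable with loads $x$. It does not involve the bids. For bids $b\in[0,1]^n$, the *gap* of $x$ is
$$G(x)=V(b)+b\cdot x-\Phi(x)=\max_{u\in Z}\big[V(b)-V(u)+(b-u)\cdot x\big].\tag{1}$$

**Lemma 1.** *$G$ is convex, nonnegative and $2$-Lipschitz for $\|\cdot\|_1$. It vanishes at some $x^*\in[0,1]^n$. If $G(x)\le1$, then $x\in Z$.*

*Proof.* The first claims follow from (1). For feasible $\pi$ we have $G(x(\pi))\le\mathrm{reg}_b(\pi)$, and the right side has infimum zero. Compactness gives $x^*$. Taking $u=b-e_i$ and $u=b+e_i$ in (1) gives $G(x)\ge x_i-1$ and $G(x)\ge-x_i$. ∎

### 4.2 Parameters and Runs

The following parameters do not depend on the bids. The absolute constant $C_0$ is fixed in Lemma 4.
$$L=\lceil\ln T\rceil,\quad d=\sqrt{3TL},\quad B=R+(2n+1)d,\quad h=20nL,$$
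$$\theta=\frac1{2n},\quad m=60L,\quad \lambda=\frac\theta m,\quad k=\lceil C_0n^8L\rceil,$$
$$K=9n^2L+31n^2L\,\big(m(k+1)+n+2\big),\qquad N=\Big\lfloor\frac{\lambda T}{5000\,n^2hK}\Big\rfloor,$$
$$\tau=\frac{8nB}N,\quad H=3h\tau T,\quad T_3=\Big\lceil\frac{6H}{\rho\ell}\Big\rceil,\quad T_0=T-nT_3.$$
The mechanism restarts the learner at most $K$ times, for at most $N$ jobs each time, and estimates $\Phi$ to accuracy $\tau$.

If $N=0$ or $T_0<T/2$, the mechanism always plays $o_0$ and pays nothing. We call this the *degenerate case*. Outside it,
$$T\ge5000n^2,\quad KN\le T/5000,\quad B\ge6n,\quad h\tau\le1,\quad H\le T/12.$$

A *run at $z$* starts a fresh copy of the learner with input $z$ and stops it after at most $N$ jobs. Let $Y_t$ and $X_t$ be the total observed reward and loads in its first $t$ jobs. Let $p_t$ be the uniform lottery over its first $t$ decisions. The run is *good* if its decisions are feasible and, for all $t$ up to its length and all $u\in Z$,
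$$Y_t-u\cdot X_t-B\le t\big(r(p_t)-u\cdot x(p_t)\big)\le tV(u),\tag{2}$$
$$Y_t-z\cdot X_t\ge tV(z)-B.\tag{3}$$

Given the past, a run is good with probability at least $1-2T^{-4}$. Indeed, feasible decisions have nonnegative regret, so the bound $R$ applies to every prefix. By the maximal Azuma–Hoeffding inequality, the $n+1$ observed totals stay within $d$ of the sums of their conditional means, except with probability $2(n+1)T^{-6}\le T^{-4}$.

The *shortfall* of a run is $s_t=tV(b)-(Y_t-b\cdot X_t)$. For a good run, (1) and (2) give
$$t\,G(X_t/t)\le s_t+B,\qquad t\,\mathrm{reg}_b(p_t)\le s_t+B.\tag{4}$$

### 4.3 QUOTE: A Bid-Independent Valuation

For an ellipsoid $E$ with centre $z$, write $\|S\|_E=\max_{u\in E}|(u-z)\cdot S|$. We use the shallow-cut lemma [21, §3.3]: for $S\ne0$, the set
$$\{u\in E:(z-u)\cdot S\le\|S\|_E/(2n)\}$$
lies in an explicitly computable ellipsoid of volume at most $e^{-1/(20n)}\operatorname{vol}E$.

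**Algorithm 1: QUOTE$(x)$, for $x\in Z$.** Start with $E$ equal to the ball circumscribing $Z$.

1. Let $z$ be the centre of $E$. If $z\notin Z$, cut $E$ with a halfspace through $z$ that contains $Z$, and repeat this step.
2. Start a run at $z$ and track $S_t=X_t-tx$. As soon as $\|S_t\|_E\ge6nB$, stop the run, cut $E$ with $\{u:(z-u)\cdot S_t\le3B\}$, and return to step 1. If this does not happen within $N$ jobs, go to step 3.
3. For each run $j$, of length $t$, put $A_j(u)=(Y_t-u\cdot S_t-B)/t$. Compute
$$\varphi=\min_{u\in Z}\max_jA_j(u)=\max_w\min_{u\in Z}\sum_jw_jA_j(u),$$
where $w$ ranges over probability vectors. Return $\varphi$ and the mixture $\hat p$ of the runs' lotteries under an optimal $w$.

**Lemma 2.** *If its runs are good, QUOTE$(x)$ makes at most $31n^2L$ runs, and the following hold for every $b\in[0,1]^n$.*

*(a) $\Phi(x)-\tau\le\varphi\le\Phi(x)$.*

*(b) $\mathrm{reg}_b(\hat p)+\|x(\hat p)-x\|_1\le G(x)+\tau$.*

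*(c) Throughout each run, $s_t\le3N\tau+15nN\,G(x)$.*

*Proof.* Write $W=W_x$ and let $u^*$ minimize it on $Z$. By (2) and (3), a run $j$ at $z$ satisfies, for all $u\in Z$,
$$W(z)+\frac{(z-u)\cdot S_t-2B}{t}\le A_j(u)\le r(p_t)-u\cdot(x(p_t)-x)\le W(u).\tag{5}$$

Let $C=\{u\in Z:W(u)\le\Phi(x)+B/N\}$. For $u\in C$, (5) gives $(z-u)\cdot S_t\le3B$. Hence $C\subseteq E$ throughout. The convex function $W$ varies by at most $6n\le B$ on $Z$, so $C$ contains $u^*+(Z-u^*)/T$. The initial ball has volume at most $n^{n/2}\operatorname{vol}Z$. The number of cuts is therefore at most $20n^2\ln(\sqrt n\,T)\le30n^2L$.

(a) The upper bound follows from (5). For the lower bound, take $u\in Z$. If $u$ was cut away after run $j$, then (5) gives $A_j(u)\ge\Phi(x)$. Otherwise $u$ lies in the final ellipsoid, and the final run has $A_j(u)\ge\Phi(x)-(6n+2)B/N\ge\Phi(x)-\tau$.

(b) By (5) and (a), $r(\hat p)-u\cdot(x(\hat p)-x)\ge\Phi(x)-\tau$ for all $u\in Z$. Take $u=b+\operatorname{sign}(x(\hat p)-x)$ and use (1).

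(c) One job changes $(u-z)\cdot S_t$ by at most $6n$ for $u\in Z$. The stopping rule thus gives $|(u-z)\cdot S_t|\le7nB$ for $u\in C$. Put $\kappa=1+NG(x)/B$. Since $W(b)=\Phi(x)+G(x)$, convexity shows that $u'=u^*+(b-u^*)/\kappa$ lies in $C$. Therefore
$$(b-z)\cdot S_t=(u^*-z)\cdot S_t+\kappa\,(u'-u^*)\cdot S_t\le21nB+14nN\,G(x).$$
By (3), $s_t\le t\,(W(b)-W(z))+B+(b-z)\cdot S_t$. The first term is at most $NG(x)$, and $22nB\le3N\tau$. ∎

## 5 The Case of Strategic Workers: GIBBS-QUOTE

Fix the environment and a vector $b\in[0,1]^n$. If a routine exceeds its stated number of runs, or an instruction cannot be carried out, the mechanism plays $o_0$ on all remaining jobs.

### 5.1 A Monotone Target

Let $\nu_x$ be the law of the value $\varphi$ returned by QUOTE$(x)$, conditioned on all its runs being good. This law depends on the environment and the learner, but *not on $b$*. Define a probability measure on pairs $(x,\varphi)$ with $x\in Z$ by
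$$\Gamma_b(dx,d\varphi)=\exp\Big(\frac{\varphi-b\cdot x-\Psi(b)}\tau\Big)\,\nu_x(d\varphi)\,dx,$$
where $\Psi(b)$ is the normalizing constant. Let $\gamma_b$ be the marginal law of $x$, and let $g(b)$ be its mean. Differentiating under the integral gives
$$g(b)=-\nabla\Psi(b),\qquad\frac{\partial g_i}{\partial b_i}=-\frac{\operatorname{Var}_{\gamma_b}(x_i)}\tau\le0.\tag{6}$$
Thus $g$ is exactly monotone, even though it is built from noisy estimates.

By Lemma 2(a), on the support of $\Gamma_b$,
$$V(b)-G(x)-\tau\le\varphi-b\cdot x\le V(b)-G(x).\tag{7}$$
So the density of $\gamma_b$ is within a factor $e$ of that of the log-concave law $\mu\propto e^{-G/\tau}$ on $Z$. Contracting $Z$ by one half towards $x^*$ shows that $\int_Ze^{-G/\tau}\ge2^{-n}\int_Ze^{-G/(2\tau)}$. Consequently,
$$\mu(G>a\tau)\le2^ne^{-a/2}\qquad(a\ge0).\tag{8}$$

We next sample from $\gamma_b$ with little regret. The sampler may depend on $b$ in any way, because only its output law matters for (6).

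### 5.2 Finding Coordinates

**Lemma 3.** *There is a routine FRAME with the following properties whenever its runs are good. It makes at most $9n^2L$ runs, each with shortfall at most $N\tau$. It returns a number $\hat V\le1$, a point $x_0$ and a basis $v_1,\dots,v_n$ such that:*

*(a) $|\hat V-V(b)|\le B/N$.*

*(b) $G\le\tau$ on the simplex $\Delta$ with vertices $x_0,x_0+v_1,\dots,x_0+v_n$.*

*(c) Every point $x=x_0+\sum_j\xi_jv_j$ satisfies $\|\xi\|_\infty\le6+16\,G(x)/\tau$.*

*Proof.* Put $\beta=\tau/8$, so that $N\beta\ge B$. Make a run of length $N$ at $b$, and set $x_0=X_N/N$ and $\hat V=(Y_N-b\cdot X_N)/N$. Inequalities (2)–(4) give (a), $s_t\le B$ and $G(x_0)\le2\beta$.

To *probe* a vector $a$ with $\|a\|_\infty\le1$, make a run at $z=b-a$ and track $S_t=X_t-tx_0$. The probe succeeds, and the run stops, as soon as $a\cdot S_t\ge N\beta$. It fails if this does not happen within $N$ jobs.

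Throughout a probe, $a\cdot S_t\le2N\beta$. By (1), $V(z)\ge V(b)+a\cdot x_0-2\beta$. Hence (3) gives $s_t\le2\beta t+B+a\cdot S_t\le5N\beta$.

If the probe succeeds, the vector $v=S_t/N$ has $a\cdot v\ge\beta$. Convexity and (4) give
$$G(x_0+v)\le G(x_0)+(s_t+B)/N\le\tau.$$
If it fails, (2) and (3) give $V(z)\le V(b)+a\cdot x_0+3\beta$. Then (1) yields
$$a\cdot(x-x_0)\le G(x)+3\beta\qquad\text{for all }x.\tag{9}$$

Start with $v_j=\beta e_j$, for which $G(x_0+v_j)\le4\beta$. Let $f_1,\dots,f_n$ denote the basis dual to the current one, and repeat the following.

- If $|f_j\cdot\beta e_i|>2$ for some $i,j$, replace $v_j$ by $\beta e_i$.
- Otherwise probe the $2n$ vectors $\pm\beta f_j/2$ in turn. At the first success, replace the corresponding $v_j$ by the resulting $v$. If all probes fail, stop.

Property (b) is maintained, and at termination (9) gives (c). Each replacement at least doubles $|\det(v_1,\dots,v_n)|$. This determinant starts at $\beta^n\ge T^{-n}$. It never exceeds $n^{n/2}$, since $\|v_j\|_\infty\le1$. So there are at most $3nL$ replacements and at most $1+2n(3nL+1)\le9n^2L$ runs. ∎

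We call $\xi$ the *frame coordinates* of $x$. Let $Q\subseteq\Delta$ be the set of points with $\xi\in[0,1/n]^n$, and let $y_0$ be its centre. Let $q$ be the law on $Q$ with density $\prod_j2n\sin^2(\pi n\xi_j)$ in these coordinates. By Lemma 1, $\Delta\subseteq Z$.

### 5.3 Sampling the Loads

From now on, a call to QUOTE is *interrupted* as soon as one of its runs has
$$t\hat V-(Y_t-b\cdot X_t)>31nhN\tau.$$
Suppose all runs are good. By Lemmas 2(c) and 3(a), a call with $G(x)\le2h\tau$ is never interrupted. One job increases the monitored quantity by at most $n+1\le B$. So every run, interrupted or not and including those of FRAME, satisfies
$$s_t+B\le32nhN\tau.\tag{10}$$

**Algorithm 2: WALK.** Draw $x\sim q$ and obtain $\varphi$ from QUOTE$(x)$. Perform the following $k$ times, and output the final $x$.

1. With probability $1/2$, do nothing.
2. Otherwise draw $y\sim q$ and choose one of two proposals with equal probability:
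$$x'=(1-\theta)x+\theta y,\ \ J=(1-\theta)^n,\qquad\text{or}\qquad x'=\frac{x-\theta y}{1-\theta},\ \ J=(1-\theta)^{-n}.$$
3. Reject if $x'\notin Z$. Otherwise call QUOTE$(x')$, and reject if it is interrupted. If it returns $\varphi'$, move to $(x',\varphi')$ with probability
$$\min\big\{1,\ J\,e^{[(\varphi'-b\cdot x')-(\varphi-b\cdot x)]/\tau}\big\}.$$

**Lemma 4.** *Suppose the runs of FRAME were good. WALK can be coupled with a point $\tilde x\sim\gamma_b$ so that, except with probability $3T^{-4}\cdot31n^2L(k+1)$, its runs are good, its output is $\tilde x$, and $G(\tilde x)\le h\tau$.*

*Proof.* Consider the *ideal chain*, in which every call at a point $x'$ is replaced by an uninterrupted draw from $\nu_{x'}$. Densities and gradients below are in frame coordinates.

*Reversibility.* Fix $y$. Put $x'=(1-\theta)x+\theta y$ and $J=(1-\theta)^n$, so that $dx'=J\,dx$. Let $P$ and $P'$ be the weights $e^{(\varphi-b\cdot x)/\tau}$ of the two states. Apart from a common factor, the forward flow is $\min(P,JP')\,dx$ and the backward flow is $\min(P',P/J)\,dx'$. These are equal, so the chain is reversible for $\Gamma_b$.

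*Spectral gap.* A contraction stays in $Z$ and, by convexity, has $G(x')\le G(x)+\tau/2$. By (7), it is accepted with probability at least $e^{-3/2}/2>1/10$, whatever $\varphi$ and $\varphi'$ are.

Let $f$ be a bounded function of the state. Let $F(x)$ and $\sigma^2(x)$ be the mean and variance of $f(x',\varphi')$ under the contraction proposal from $x$. A contraction is proposed with probability $1/4$, so the Dirichlet form of the chain satisfies
$$\mathcal D(f)\ge\tfrac1{80}\,\mathbb E_{\Gamma_b}\big[(f-F)^2+\sigma^2\big].\tag{11}$$

The density $q$ is continuously differentiable. Its score $\nabla\ln q$ has mean zero and covariance $4\pi^2n^2I$. Differentiating the proposal density gives
$$\nabla F(x)=-\frac{1-\theta}\theta\,\mathbb E\big[(f(x',\varphi')-F(x))\,\nabla\ln q(y)\big].$$
By Cauchy–Schwarz in each direction, $\|\nabla F(x)\|_2^2\le16\pi^2n^4\sigma^2(x)$.

We use the Poincaré inequality of [26, 27]: for every log-concave law $\mu$ and every continuously differentiable $F$,
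$$\operatorname{Var}_\mu F\le C_1\,\mathbb E_\mu\|\xi\|_2^2\;\mathbb E_\mu\|\nabla F\|_2^2,$$
with an absolute constant $C_1$. By Lemma 3(c) and (8), $\mathbb E_\mu\|\xi\|_2^2=O(n^3)$. Passing from $\mu$ to $\gamma_b$ costs a factor of at most $e^2$. With (11),
$$\operatorname{Var}_{\Gamma_b}f\le2\,\mathbb E_{\Gamma_b}(f-F)^2+2\operatorname{Var}_{\gamma_b}F=O(n^7)\,\mathcal D(f).$$
The spectral gap is therefore $\Omega(n^{-7})$.

*Mixing.* By Lemma 3(c),
$$\int e^{-G/\tau}d\xi\le\int e^{(6-\|\xi\|_\infty)/16}d\xi\le2(32n)^n.$$
Also $q\le(2n)^n$, and $G\le\tau$ on $Q$. By (7), the initial law is at most $2e^2(64n^2)^n\le T^n$ times $\Gamma_b$. The chain is lazy, so after $k$ steps its total variation distance from $\Gamma_b$ is at most $T^{n/2}e^{-\Omega(k/n^7)}$. We fix $C_0$ so that this is at most $T^{-6}$.

*Interruptions.* The law of the ideal chain remains at most $T^n\,\Gamma_b$ at every step. By (8), each state has $G>h\tau$ with probability at most $T^ne\,2^ne^{-h/2}\le T^{-6}$. From a state with $G\le h\tau$, a proposal with $G>2h\tau$ is accepted with probability at most $2e^{1-h}\le T^{-6}$.

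Regard each real call as a prefix of a complete call. If the complete call has only good runs, give its value to the ideal chain. Otherwise give that chain an independent draw from the corresponding law $\nu$. This produces the correct law. With good runs, only proposals with $G>2h\tau$ are interrupted. The two chains therefore agree unless a run is bad or one of the events in the previous paragraph occurs.

There are at most $31n^2L(k+1)$ runs, each bad with probability at most $2T^{-4}$. The other events and the mixing error contribute at most $(2k+2)T^{-6}$. ∎

### 5.4 Allocation Scheme

Sampling itself gives work to the workers, in a way that need not be monotone. The remaining jobs cancel that effect.

**Algorithm 3: Allocation for the vector $b$.**

1. *Sampling.* Run FRAME and then $m$ independent copies of WALK. Let $\bar x$ be the mean of their outputs, and put $x^+=(\bar x-\lambda y_0)/(1-\lambda)$. Call QUOTE at $x^+$ and at the $n+1$ vertices of $\Delta$. Let $T_1$ be the number of jobs used so far and $X^{(1)}$ their total load vector.

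2. *Compensation.* Put $T_2=T_0-T_1$ and
$$y=y_0+\frac{T_1\bar x-X^{(1)}}{\lambda T_2},\qquad x^\dagger=(1-\lambda)x^++\lambda y.$$
Express $y$ as a convex combination of the vertices of $\Delta$. This expresses $x^\dagger$ as a convex combination of the $n+2$ points just quoted. Let $p^\dagger$ be the same combination of their lotteries. Draw the next $T_2$ decisions independently from $p^\dagger$.

3. *Top-up.* The target of worker $i$ is $T_0\bar x_i+H+1-b_i$. Subtract his load so far, divide by $\ell$, and round randomly to an adjacent integer without bias. In a window of $T_3$ jobs reserved for him, play $o_i$ until he has received that many loads of size $\ell$. Play $o_0$ for the rest of the window.

**Lemma 5.** *With probability at least $1-T^{-3}$, every instruction of Algorithm 3 can be carried out and all its decisions are feasible. Moreover,*
$$\Big|\mathbb E\Lambda_i-\big(T_0\,g_i(b)+H+1-b_i\big)\Big|\le4/T^2.$$

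*Proof.* Couple the walks with independent points $\tilde x^1,\dots,\tilde x^m$ of law $\gamma_b$, as in Lemma 4. If FRAME has a bad run, draw these points independently of the mechanism. Except with probability $3KT^{-4}$, all runs of stage 1 are good, the outputs equal these points, and each has gap at most $h\tau$.

*The point $x^+$.* Call a point *deep* if it equals $(1-\theta)x'+\theta y_0$ for some $x'$ with $G(x')\le h\tau$. This contraction multiplies volume by at least $1/2$. By (7) and convexity, it multiplies the density of $\gamma_b$ by at least $e^{-3/2}$. Hence, by (8), a draw from $\gamma_b$ is deep with probability at least $1/10$.

Except with probability $0.9^m\le T^{-6}$, one of the $m$ points is deep. Then $x^+$ is a convex combination of its $x'$ and the other $m-1$ points. So $G(x^+)\le h\tau$ and $x^+\in Z$, and none of the last $n+2$ calls is interrupted. When all the events so far hold, we say that stage 1 *succeeds*.

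*The point $y$.* For each run of stage 1, convexity, (4) and (10) give
$$G\big(x_0+(X_t-tx_0)/N\big)\le33nh\tau.$$
Apply Lemma 3(c) to these points and to $\bar x$, and use $T_1\le KN$. In the basis $(v_j)$, every coordinate of
$$T_1\bar x-X^{(1)}=T_1(\bar x-x_0)-\sum_{\text{runs}}(X_t-tx_0)$$
has absolute value at most $KN(12+16h+528nh)\le600nhKN$. Since $T_2\ge T/4$, the choice of $N$ makes every coordinate of $y-y_0$ at most $1/(2n)$ in absolute value. Thus $y\in Q\subseteq\Delta$.

*The loads.* By construction, $X^{(1)}+T_2x^\dagger=T_0\bar x$. Lemma 2(b) gives
$$\mathrm{reg}_b(p^\dagger)+\|x(p^\dagger)-x^\dagger\|_1\le2h\tau.\tag{12}$$
By Hoeffding's inequality, except with probability $T^{-4}$, every worker's load after stage 2 is within $2h\tau T+d\le H$ of $T_0\bar x_i$. His remaining deficit then lies in $[0,2H+1]$, so he needs at most $3H/\ell$ loads of size $\ell$. His window would supply at least $6H/\ell$ of them on average. By the Chernoff bound it is too short with probability at most $e^{-3H/4}\le T^{-6}$.

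The failure probabilities sum to at most $T^{-3}$. Outside these failures, every decision is basic or was made in a good run, and so is feasible. Also
$$\Lambda_i=\frac{T_0}m\sum_j\tilde x^j_i+H+1-b_i+\zeta_i,$$
where $\zeta_i$ is the rounding error, taken to be zero if no rounding occurs. It has mean zero and $|\zeta_i|\le1$. The right side has expectation $T_0g_i(b)+H+1-b_i$, and the two sides never differ by more than $4T$. ∎

### 5.5 Payment Scheme

Let $\hat c$ be the reported costs and $\eta=T^{-1/2}$. Independently for each worker, with probability $\eta$, replace his report by a uniform $U_i\in[0,1]$. Let $I_i$ indicate this replacement. Round the resulting numbers down to multiples of $1/T$ to obtain $b$, and run Algorithm 3. After the last job, pay
$$P_i=\hat c_i\Lambda_i+I_i\Lambda_i\Big(\frac{1-\eta}\eta\,\mathbf 1\{U_i>\hat c_i\}+1-\hat c_i\Big).\tag{13}$$
This is a variant of the resampling payments of [8], and it completes GIBBS-QUOTE. Apart from the learner, the mechanism uses $\mathrm{poly}(n,T)$ arithmetic operations, random draws and linear programs.

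### 5.6 Properties of the GIBBS-QUOTE Mechanism

**Definition 2 (Truthful in expectation).** For every environment in the class and all reports of the others, reporting $c_i$ maximizes the expected utility of worker $i$. The expectation is over the outcomes and the mechanism's coins.

**Definition 3 (Ex-post individually rational).** A worker who reports his cost has nonnegative utility in every realization.

**Theorem 1.** *For every $R$-learner, GIBBS-QUOTE is truthful in expectation and ex-post individually rational. A worker who does no work is paid nothing. For all reports, all $T$ decisions are feasible with probability at least $1-T^{-3}$.*

*Proof.* The degenerate case is immediate. Otherwise, feasibility is Lemma 5, and the two claims about realized payments follow from (13).

By (6) and Lemma 5, raising $b_i$ by $1/T$ lowers $\mathbb E\Lambda_i$ by at least $1/T-8/T^2>0$. Fix the other reports. Let $D(u)$ be the expected load of worker $i$ when his number after the replacement step is $u$. It is an average of nonincreasing functions, and so is nonincreasing. His expected load when he reports $u$ is
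$$\bar D(u)=(1-\eta)D(u)+\eta\int_0^1D,$$
which is also nonincreasing. Taking expectations in (13) gives Myerson's formula [28]:
$$\mathbb EP_i=\hat c_i\bar D(\hat c_i)+(1-\eta)\int_{\hat c_i}^1D+\eta(1-\hat c_i)\int_0^1D=\hat c_i\bar D(\hat c_i)+\int_{\hat c_i}^1\bar D.$$
Reporting $\hat c_i$ instead of $c_i$ therefore loses $\int_{c_i}^{\hat c_i}\big(\bar D(u)-\bar D(\hat c_i)\big)\,du\ge0$. ∎

## 6 Regret Analysis

Put
$$\mathcal E=\frac{n^{17}L^6}{\rho\ell}\Big(R+n\sqrt{TL}\Big).$$
The definitions give $K=O(n^{10}L^3)$. If $N\ge1$, they also give $T/N=O(n^{14}L^5)$ and $nT_3=O(\mathcal E)$. In the degenerate case $T=O(\mathcal E)$, and both theorems below are immediate. All implied constants are absolute.

**Theorem 2.** *Under truthful reports, the regret of GIBBS-QUOTE is $O(\mathcal E)$ for every environment in the class and every $c\in[0,1]^n$.*

*Proof.* The regret of a single job is at most $n+1$. Some report is replaced with probability at most $n\eta$, which contributes $O(n^2\sqrt T)$. Otherwise $\|b-c\|_\infty\le1/T$, and measuring regret at $b$ changes the total by at most $2n$. A failure of stage 1 contributes at most $1$.

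Suppose stage 1 succeeds. By (4) and (10), its regret is at most $32nhKN\tau\le\tau T$. By (12), the conditional expected regret of stage 2 is at most $2h\tau T$. Stage 3 has $nT_3$ jobs, each with regret at most $2$. The sum is $O(nT_3)=O(\mathcal E)$. ∎

With a known environment, the VCG mechanism that leaves no profit to a worker of the highest cost gives worker $i$ the profit $T\big(V(c)-V(1,c_{-i})\big)$. The next theorem gives a bound on payments of the kind asked for in [1].

**Theorem 3.** *Under truthful reports, for every worker $i$,*
$$\Big|\mathbb E[P_i-c_i\Lambda_i]-T\big(V(c)-V(1,c_{-i})\big)\Big|=O(\mathcal E).$$

*Proof.* We first compare $\Psi$ with $V$. By (7), $e^{(\Psi(b)-V(b))/\tau}$ lies between $e^{-1}$ and $1$ times $\int_Ze^{-G/\tau}dx$. This integral is at most $3^n$. It is at least $e^{-1}(\tau/n)^n\ge e^{-1}T^{-n}$, because $G\le\tau$ on the cube of side $\tau/n$ centred at $x^*$. Hence $|\Psi-V|\le h\tau$ on $[0,1]^n$.

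By the proof of Theorem 1, the expected profit is $\int_{c_i}^1\bar D(u)\,du$. Let $u^-$ and $b_{-i}$ be $u$ and $c_{-i}$ rounded down to the grid. Replacements change an expected load by at most $n\eta T$. Lemma 5 therefore gives
$$\bar D(u)=T\,g_i(u^-,b_{-i})+O(\mathcal E).$$
Since $g_i$ is monotone in $u$ with values in $[-1,2]$, replacing $u^-$ by $u$ changes its integral by $O(1/T)$. By (6), the expected profit is then
$$T\big(\Psi(c_i,b_{-i})-\Psi(1,b_{-i})\big)+O(\mathcal E).$$
Replacing $\Psi$ by $V$ costs at most $2h\tau T$, and replacing $b_{-i}$ by $c_{-i}$ costs at most $2n$. ∎

## 7 An Application

In [1] the failure constraint applies to each task separately, which makes a greedy allocation optimal. We now constrain the whole job, so that the workers share one risk budget.

Use the crowdsourcing instance of Remark 1. A task of size $x$ given to worker $i$ is late or faulty with probability $\alpha_if_i(x)$, and this event is observed. The number $\alpha_i\in[0,1]$ is unknown. The fatigue curve $f_i:[0,1]\to[0,1]$ is known, continuous and convex, with $f_i(0)=0$. Failures may be dependent across workers.

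Call a split feasible if $\sum_i\alpha_if_i(x_i)\le\varepsilon$, where $0<\varepsilon<1$. A feasible split completes the entire job, on time and without error, with probability at least $1-\varepsilon$.

**Corollary 1.** *This model has a mechanism with the properties of Theorem 1 and regret $\mathrm{poly}(n,\log T)\sqrt T/\varepsilon^2$.*

*Proof.* Since $f_i(\varepsilon)\le\varepsilon$, we may take $\ell=\varepsilon$ and $\rho=1$. We may assume $T^2\ge2n$. We construct a learner by scaling down an optimistic split, as in [3].

Let $M_i$ count the past failures of worker $i$, and let $E_i$ be the sum of $f_i(x_i)$ over past jobs. Put $[\alpha_i^-,\alpha_i^+]=\{\alpha\in[0,1]:|M_i-\alpha E_i|\le d\}$. By the Azuma–Hoeffding inequality, these intervals always contain the true values, except with probability $T^{-4}$.

Let $x^o$ maximize $\sum_i(1-z_i)x_i$ over splits with $\sum_i\alpha_i^-f_i(x_i)\le\varepsilon$. Its value lies in $[V(z),2]$. Play $x=sx^o$ for the largest $s\in[0,1]$ with $\sum_i\alpha_i^+f_i(sx_i^o)\le\varepsilon$. This split is feasible and has regret at most $2(1-s)$.

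If $s<1$, then $\sum_i\alpha_i^+f_i(x_i)=\varepsilon$, while convexity gives $\sum_i\alpha_i^-f_i(x_i)\le s\varepsilon$. Hence
$$\varepsilon(1-s)\le\sum_if_i(x_i)\min\{1,\,2d/E_i\}.$$
Each $E_i$ grows by $f_i(x_i)\le1$, so the right side sums to $O(ndL)$ over all jobs. Thus $R=O(ndL/\varepsilon)$, and Theorems 1 and 2 apply. ∎

We did not need to determine whether this learner is monotone.

## 8 Future Work

The construction leaves the following questions open.

a) Can the factor $n^{17}$ be reduced substantially, and is any growth with $n$ necessary?

b) The additive $\sqrt T$ term prevents the transfer of logarithmic, instance-dependent regret bounds. Can a reduction preserve those as well?

c) As in [8], the payments have high variance. Theorem 3 controls only expectations.

d) Workers here have one cost parameter and bid once. With several continuous parameters per worker, a small strictly monotone term no longer suffices to remove the sampling error.
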